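# A Short Proof of the 1/4 Guarantee for Influencer Tracking With Sieves That Keep Their Best Answers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao et al. track influencers in a decaying activity stream with HISTIT-RED, a pruned histogram of sieve instances in which an oracle creates missing instances. Their main theorem asserts a $(1/4-\epsilon)$ approximation ratio for the sampled objective. We give a short, self-contained proof for all streams, lifespans, and nonnegative monotone submodular utilities. We require that sieves examine the users' initial spreads and keep their best answers, including the answer of the successor when an instance is created. The proof fixes the query time and cuts the stream once. The original theorem does not state the inheritance condition, and fails without it: an oracle that merely replays the stream can give ratio $1/6$. We prove a matching $(1/6-\epsilon)$ guarantee for that case, and show that $1/4$ is tight when best answers are kept.**

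***Index Terms*—Influence maximization, streaming submodular optimization, smooth histograms.**

## I. INTRODUCTION

A marketing campaign on a social network needs users who are influential now, and evidence of influence loses its worth with age. Zhao et al. [1] model this by giving each social activity several random lifespans, and they ask for $k$ users with large influence on the activities still alive. Their algorithm HISTIT-RED runs threshold sieves for a few future times and prunes any sieve that lies between two others of similar value. When a missing sieve is needed, an oracle creates it. Their main result [1, Theorem 5] is a $(1/4-\epsilon)$ approximation ratio.

The published proof analyzes one sieve by induction over time and then classifies the ways in which two sieves can become neighbors. Finally, it compares the answering sieve with an expired sieve and a hypothetical one, through their ancestors and four substreams. For sliding windows, Chen et al. [2] have a shorter argument, based on the last pruning next to the answering sieve. It does not apply as it stands, because with arbitrary lifespans the answering sieve may be created after that pruning.

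We avoid the difficulty by following a role instead of a particular sieve. For a fixed query time, the *leader* is the sieve that would answer if the histogram changed no further. Cut the stream at the last moment when a leader was pruned. The relevant data before the cut were all read by the sieve that caused the pruning. The relevant data after it were all read by the final leader. Each part is worth at most about twice the answer.

This argument needs the leader's value not to fall after the cut. The proof in [1] already takes for granted that reading data never lowers a sieve's value. We also ask that a created sieve inherit its successor's answer. This is automatic when it is built by copying the successor and feeding it the missing data, as in [3], [4]. For any other oracle it takes one comparison. We do not prove the ratio $1/4-\epsilon$ for every oracle without this condition, because that statement is false.

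Our results concern the sampled objective and the algorithm with an oracle, as does the proof in [1]. With sieves initialized as in Section III, they are as follows.

- If best answers are kept and inherited, the ratio is $1/4-\epsilon$ under every pruning schedule. The proof needs one short lemma on a single sieve and no structural lemma on the histogram (see Sections III and IV).
- Without this rule, changing one inequality gives $1/6-\epsilon$ (see Section IV).
- Both constants are tight. In particular, the swap-based oracle suggested in [1] does not by itself achieve $1/4-\epsilon$ (see Section V).

## II. PROBLEM FORMULATION

### A. Influence Spreads

Let $V$ be the set of users, and let $\sigma(u;A)\subseteq V$ be the users influenced by $u$ according to a set $A$ of activities. In [1], the triggering activity is always regarded as observed, so each influence relation is witnessed by a single activity of $A$. Hence
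$$\sigma(u;A\cup B)=\sigma(u;A)\cup\sigma(u;B).$$
Our guarantees use no other property of $\sigma$. Put $\sigma(S;A)\triangleq\bigcup_{u\in S}\sigma(u;A)$. We fix a monotone submodular function $f\colon 2^V\to\mathbb R_{\ge0}$, a budget $k\ge 1$, and $\epsilon\in(0,1)$.

### B. Tokens and Deadlines

An activity $a$ arriving at time $t_a$ receives lifespans $l_a^{(1)},\dots,l_a^{(n)}$, one for each of $n$ stream samples. When $l_a^{(m)}>0$, we call $(a,m)$ a *token*. Its *deadline* is $t_a+l_a^{(m)}-1$, the last time at which $a$ belongs to sample $m$. At any moment, $X_d$ denotes the tokens that have arrived so far and have deadline at least $d$.

For a token set $X$, let $X^{(m)}\triangleq\{a\mid(a,m)\in X\}$. To treat all samples together, define
$$N(S;X)\triangleq\{(v,m)\mid v\in\sigma(S;X^{(m)})\},\qquad g(P)\triangleq\frac1n\sum_{m=1}^n f(\{v\mid (v,m)\in P\}).$$
Then $g$ is nonnegative, monotone, and submodular, and $N$ distributes over unions in each argument.

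### C. The Tracking Objective

The *utility* of $S$ on $X$ is $F(S;X)\triangleq g(N(S;X))$, and $\mathrm{OPT}(X)\triangleq\max_{|S|\le k}F(S;X)$. Both are nondecreasing in $X$. Since $g(P\cup Q)\le g(P)+g(Q)$, every $S$ satisfies $F(S;Y\cup Z)\le F(S;Y)+F(S;Z)$. Therefore
$$\mathrm{OPT}(Y\cup Z)\le \mathrm{OPT}(Y)+\mathrm{OPT}(Z).\tag{1}$$

At query time $t$, the live tokens are exactly $X_t$. Thus the sampled objective of [1] is $F_t(S)=F(S;X_t)$, and its optimum is $\mathrm{OPT}_t=\mathrm{OPT}(X_t)$. We assume nothing about the distribution of the lifespans.

## III. A SINGLE SIEVE

An instance of SIEVEPAIT [1, Algorithm 1] reads tokens in batches and evaluates utilities on the set $X$ read so far. It starts with $\Delta=\mathrm{LB}=0$ and does the following after each batch.

1. It finds the users $u$ for which $N(\{u\};X)$ changed, and raises $\Delta$ to the largest of their singleton utilities if that exceeds $\Delta$.
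2. It keeps a set $S_\theta$ for each integer power $\theta$ of $1+\epsilon$ in $[\max\{\mathrm{LB},\Delta\}/2k,\ \Delta]$. New sets start empty, and sets below this range are discarded.
3. It *offers* each changed user $u$ to each $S_\theta$. The user is admitted if $|S_\theta|<k$ and its *gain* $F(S_\theta\cup\{u\};X)-F(S_\theta;X)$ is at least $\theta$. The variable $\mathrm{LB}$ records the largest utility reached at an admission.

The *answer* of an instance $\mathcal A$ is its best candidate set, or $\emptyset$ if there is none. Its *value* $\mathrm{val}(\mathcal A)$ is the utility of that answer on $X$.

*Remark:* A new instance begins with an empty batch, in which every user with a nonempty spread counts as changed. This matters only under the convention $u\in\sigma(u;\emptyset)$ of [1], where otherwise no guarantee holds even on the empty stream. The batch can be processed once and its result copied. The printed algorithm also visits one threshold below the range in step 2 and empties its set at every update. Extra candidates do not affect the following lemma.

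*Lemma 1:* An instance that has read $X$, in any order and any batches, has value at least $c\cdot\mathrm{OPT}(X)$, where $c\triangleq(1-\epsilon)/2$.

## IV. A HISTOGRAM OF SIEVES

### A. The HISTIT-RED Algorithm

We index instances by absolute time, so that index $l$ at time $t$ in [1] becomes $t+l$. No shifting is then needed, and the right ends of an activity's segments in [1] become the deadlines of its tokens.

The *successor* of an index is the maintained instance with the next larger index. For bookkeeping we include a permanent instance $\mathcal A_\infty$. With finite lifespans it reads no tokens, and it stands for the new instance that [1] creates when there is no successor. The algorithm has three operations.

- **Arrival.** For each deadline $r$ of the arriving tokens that is not a maintained index, the oracle creates an instance $\mathcal A_r$ that has read exactly the earlier tokens with deadline at least $r$. Then every $\mathcal A_d$ reads the arriving tokens with deadline at least $d$. Thus each maintained $\mathcal A_d$ has read exactly $X_d$.
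- **Pruning.** Between arrivals, if maintained indexes $i<j$ satisfy $\mathrm{val}(\mathcal A_j)\ge(1-\epsilon)\,\mathrm{val}(\mathcal A_i)$, the algorithm may remove all instances strictly between them.
- **Query.** At time $t$, it returns the answer $S_t$ of the instance with the smallest index. Afterwards $\mathcal A_t$, if present, expires.

### B. Keeping the Best Answer

*Definition 1 (Keep Rule):* An instance stores its answer and replaces it only by a strictly better candidate. When an instance is created, its successor's answer is one of its candidates.

Utilities grow with the input, and a created instance has read everything that its successor has. The rule therefore ensures that *reading never lowers a value, and a created instance has at least the value of its successor*. It costs one stored set per instance and one more evaluation of $F$ per update or creation.

Two oracles are natural. The *copying oracle* [3], [4] copies the successor and feeds it the missing tokens, so the stored answer is inherited automatically. The *replay oracle* returns the state obtained by reading the required tokens in their order of arrival. This is the effect of the swapping scheme in [1, Section VI-D], and it needs an explicit comparison with the successor's answer.

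### C. Theoretical Analysis

Both theorems below concern the algorithm of Section IV-A. They hold for every stream, all lifespans, every oracle as specified there, every pruning schedule, and every query time $t$.

*Theorem 1:* With the keep rule,
$$F_t(S_t)\ge\tfrac14(1-\epsilon)^2\,\mathrm{OPT}_t\ge(\tfrac14-\epsilon)\,\mathrm{OPT}_t.$$

The proof cuts $X_t$ in two, bounds each part by Lemma 1, and adds the bounds by (1). It appears in full after the conclusion. The keep rule enters only one inequality, and replacing that inequality gives the next result.

*Theorem 2:* Without the keep rule,
$$F_t(S_t)\ge\tfrac16(1-\epsilon)^3\,\mathrm{OPT}_t\ge(\tfrac16-\epsilon)\,\mathrm{OPT}_t.$$

*Remark:* The practical variant in [1, Algorithm 4] copies a successor without supplying the missing tokens. Neither the proof in [1] nor ours covers it. We also do not revisit the complexity bounds of [1].

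## V. TIGHT EXAMPLES

The following result is not needed for the guarantees. It explains their constants and the hypothesis of Theorem 1. Here pruning follows [1]: after each activity, each index $i$ is paired with the largest admissible finite index $j$.

*Theorem 3:* Let $k=2$. For every $\epsilon\in(0,1)$, there are streams, lifespans, and query times with $\mathrm{OPT}_t>0$ such that:

(a) with the keep rule, $F_t(S_t)\le\mathrm{OPT}_t/4$;

(b) with the replay oracle and no inheritance, $F_t(S_t)\le\mathrm{OPT}_t/6$, whether or not each instance keeps its own best answer.

*Remark:* Part (b) locates a gap in Case 1 of the proof of [1, Theorem 5]. That case infers that the first instance has read all live tokens, because none has arrived with an earlier deadline since the instance was created. Such tokens may, however, have arrived before its creation.

## VI. RELATED WORK

The threshold sieve is due to Badanidiyuru et al. [5], and the discarding of thresholds by $\mathrm{LB}$ is due to Kazemi et al. [6]. Lemma 1 uses their distinction between full and non-full sets. The extension to growing spreads appears in [1], [4]. Looking at each user's last offer, a step also present in [1], is enough to prove it without the surrounding induction and partitions.

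Pruned histograms go back to Braverman and Ostrovsky [7], and Krauthgamer and Reitblat [8] analyze them for general subadditive functions on sliding windows. Wang et al. [9] use them for influence maximization on sliding windows.

The argument closest to ours is that of Chen et al. [2]. They keep the best solution seen, consider a last pruning, and derive ratios of about $c/2$ with monotone values and $c^2/(1+c)$ without. Our concluding calculations are theirs. In their setting, instances are created only at the right end, so one instance survives from the pruning to the query. What we add is the leader, which handles creation at any index without a case analysis of neighbors, together with the inheritance condition and the tight examples.

Histograms for arbitrary lifespans appear in [3], [4], whose analyses rest on a two-case lemma about neighboring instances, like that of [1]. Ratios of $1/3-\epsilon$ are given in [3], [10] for selecting stream elements under a fixed objective. Here the same users can collect influence on both sides of the cut, and Theorem 3(a) rules out that ratio for HISTIT-RED.

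## VII. CONCLUSION

For sieves that keep and inherit their best answers, the $(1/4-\epsilon)$ guarantee of HISTIT-RED with an oracle follows from one threshold argument and one cut of the stream. Without the keep rule, the same cut gives $1/6-\epsilon$. Neither constant can be improved under the respective assumptions.

## PROOF OF LEMMA 1

*Proof:* Write $\mathrm{OPT}=\mathrm{OPT}(X)$, which we may assume is positive. Let $\theta$ be the power of $1+\epsilon$ with
$$\mathrm{OPT}/2\le k\theta<(1+\epsilon)\,\mathrm{OPT}/2 .$$
Neither $\Delta$ nor $\mathrm{LB}$ ever exceeds $\mathrm{OPT}$, so $S_\theta$ is never discarded. While $\theta>\Delta$, regard $S_\theta$ as empty. This agrees with the admission rule, since an offered user gains at most $\Delta$. It suffices to bound the final utility of $S_\theta$.

Each admission raises the utility of $S_\theta$ by at least $\theta$, and reading never lowers it. So if $S_\theta$ ends with $k$ users, its utility is at least $k\theta\ge\mathrm{OPT}/2$.

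Otherwise $S_\theta$ was never full. Just after its last offer, a user $u$ had gain below $\theta$, because it had either been refused or become a member. Since then $N(\{u\};\cdot)$ has stayed fixed and $N(S_\theta;\cdot)$ has only grown. As $g$ is monotone and submodular, the gain is still below $\theta$. A user never offered has an empty spread and gain zero. Adding the at most $k$ users of an optimal set to $S_\theta$ thus gives
$$\mathrm{OPT}\le F(S_\theta;X)+k\theta\le F(S_\theta;X)+\tfrac{1+\epsilon}{2}\,\mathrm{OPT}.\qquad\square$$

## PROOF OF THEOREM 1

*Proof:* Fix $t$. At each moment up to the query, call the maintained instance with the smallest index $\ge t$ the *leader*. The final leader $\mathcal A_s$ answers the query. Let $\alpha$ be its final value. Since $X_s\subseteq X_t$, we have $F_t(S_t)\ge\alpha$.

No leader expires before the query, so the leader changes in only two ways.

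- A newly created instance takes over. Its successor is the old leader, so it has a smaller index and, by the keep rule, no smaller value.
- The leader is pruned by a pair $i<j$. Then $i<t$ by the definition of the leader, and $\mathcal A_j$ takes over.

Cut the execution at the last pruning of a leader, or at the start if there is none. *After the cut, the leader's index never rises and its value never falls.* Split the final set $X_t$ into the tokens $Y$ that arrived before the cut and the tokens $Z$ that arrived after it.

When a token of $Z$ arrived, its deadline $r\ge t$ was or became a maintained index. The leader's index was then at most $r$, so $s\le r$. Hence $Z\subseteq X_s$, and Lemma 1 gives
$$c\cdot\mathrm{OPT}(Z)\le\alpha.\tag{2}$$
If no leader was pruned, then $X_t=Z$ and we are done.

Otherwise, let $i<j$ be the pair at the cut. Since $i<t$, the instance $\mathcal A_i$ had read all of $Y$. With values taken at the cut, Lemma 1 and the pruning condition give
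$$c\cdot\mathrm{OPT}(Y)\le\mathrm{val}(\mathcal A_i)\le\frac{\mathrm{val}(\mathcal A_j)}{1-\epsilon}\le\frac{\alpha}{1-\epsilon}.\tag{3}$$
By (1), (2), and (3),
$$\mathrm{OPT}_t\le\frac{\alpha}{c(1-\epsilon)}+\frac{\alpha}{c}\le\frac{4\alpha}{(1-\epsilon)^2}.\qquad\square$$

## PROOF OF THEOREM 2

*Proof:* In the preceding proof, the keep rule served only to justify the last inequality of (3). We still have $s\le j$, so the input of $\mathcal A_j$ at the cut lies in the final set $X_s$. By Lemma 1, $\mathrm{val}(\mathcal A_j)\le\mathrm{OPT}(X_s)\le\alpha/c$. Using this bound in (3) gives
$$\mathrm{OPT}_t\le\frac{\alpha}{c^2(1-\epsilon)}+\frac\alpha c\le\frac{6\alpha}{(1-\epsilon)^3}.\qquad\square$$

## PROOF OF THEOREM 3

*Proof:* Users are *posters* or *fans*, edges go from posters to fans, and $f$ counts the fans in a set. A poster *acquires* a fan when the fan repeats a fresh post of that poster. This activity changes only that poster's spread. An *idle* activity changes no spread. One activity arrives per time step, and its $n$ lifespans are equal. Any finite choice of positive lifespans has positive probability under the exponential decay of [1] with $p_0,\lambda>0$.

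• **Traps.** A *trap of weight* $w\in\{1,2\}$ uses fresh fans and has three stages:

1. two *decoys* acquire $w$ private fans each;
2. a *blocker* acquires $2w$ further fans;
3. two *targets* acquire disjoint halves of the blocker's fans, and $w$ private fans each.

Suppose that a new instance reads a trap. Every set with $\theta\le w$ is filled by the decoys, or by two fans in the initial batch, and has utility at most $2w$. Every set with $w<\theta\le2w=\Delta$ admits the blocker and refuses the targets, whose gains are at most $w$. The value is therefore $2w$, while the targets together have $4w$ fans. This also holds if the initial batch is omitted.

• **Common opening.** We use deadlines $i<d<r<j$. Both streams open with an idle activity of deadline $i$, followed by a trap of weight 2 with deadline $d$ and targets $o_1,o_2$. A *first part* follows and ends before time $i$. Idle activities of deadline $i$ fill the steps through time $i$. A *second part* and the query then occur before time $d$.

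In each first part, every active poster is new and acquires at most two fans. The non-full sets of $\mathcal A_i$ have thresholds above 2, so its value stays 4. Meanwhile $\mathcal A_j$ sees just two posters with two fans each, all four distinct. It reaches value 4 at threshold $1+\epsilon$. Pruning thus removes everything between $i$ and $j$, and later $\mathcal A_i$ expires.

• **Stream (a).** Use a second trap of weight 2 and deadline $j$, with new decoys, a new blocker, and the same targets $o_1,o_2$. Its first stage is the first part, and its other stages form the second part. The query is answered by $\mathcal A_j$, which has read only this trap. Its answer, the new decoys, has $F_t(S_t)=4$. In contrast, $F_t(\{o_1,o_2\})=16$.

• **Stream (b).** The first part is a trap of weight 1 on new posters, with targets $p_1,p_2$. Its first two stages have deadline $r$, and its third has deadline $j$. In the second part, $o_1$ and $o_2$ acquire the two fans of $p_1$ and $p_2$, respectively, with deadline $r$.

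The replay oracle now recreates $\mathcal A_r$, which answers the query. This instance has read the trap of weight 1 in order, so each of its non-full sets contains the blocker and has a threshold above 1. On its input, $o_1$ and $o_2$ gain at most 1 and are refused. Its answer consists of that trap's decoys, its blocker, or two fans. Hence $F_t(S_t)=2$, whereas $F_t(\{o_1,o_2\})=12$.

Finally, the extra threshold of the printed algorithm holds only users just offered, and changes none of the values above. Ending each stream with an idle activity of deadline $j$ empties its set before the query. $\square$
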